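\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\title{The margin of parallel coordinate descent for the Adaboost problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which classifier the randomised parallel Adaboost algorithm computes when the exponential loss has no minimiser. The answer depends on one line of the algorithm: the test that rejects steps increasing the loss. Without the test, the classifier converges almost surely to a Euclidean maximum margin classifier, and on separable data this holds for every step length. With the test, parallel coordinate descent keeps a fraction $1/\sqrt2$ of the maximum margin for every uniform sampling with an expected separable overapproximation, and this constant is optimal. For the sampling and step lengths of Parallel Adaboost, the worst relative loss of margin on $m$ examples is zero with at most four processors and of exact order $m^{-4}$ with any fixed larger number. We also prove an $O(\log t/t)$ margin rate for the last iterate of the method without the test.
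\end{abstract}

\section{Introduction}

Adaboost~\cite{FS} builds a linear combination of weak hypotheses by greedy coordinate descent on the exponential loss. This loss often has no minimiser. The iterates then go to infinity, and the loss tends to its infimum along many directions, which define different classifiers. A convergence rate for the loss therefore does not say what has been learnt.

For the greedy method, Rudin, Daubechies and Schapire~\cite{RDS} showed that the $\ell_1$ margin need not be maximised. Telgarsky~\cite{T13} showed that it is nearly maximised when the steps are shortened.

For gradient descent, Soudry et al.~\cite{Soudry} proved convergence to the Euclidean maximum margin direction. Ji and Telgarsky extended this to nonseparable data~\cite{JT18}. They also obtained an $O(1/t)$ margin rate for gradient descent on the logarithm of the loss, with steps bounded by the inverse of the global Lipschitz constant~\cite{JT19}. More recent work shows that sampling the \emph{examples} can change the behaviour of normalised methods~\cite{BSY,LTZ}.

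The closest result on sampling the \emph{coordinates} is due to Paeng, Park and Ryu~\cite{PPR}. They identify the limit of $x^t/t$ for randomised coordinate updates of a nonexpansive map. In our setting, this gives the maximum margin direction if the data are separable, every step is accepted, and the step length is small enough for the full gradient method. Their mean square estimate gives an $O(1/\sqrt t)$ margin rate.

Fercoq's Parallel Adaboost~\cite{Fercoq} updates $\tau$ random coordinates of the logarithm of the loss with a constant step length $1/\beta$. It escapes these results for three reasons. On separable data the gradient does not tend to zero, so the sampling noise never vanishes. The steps may be much longer than those of the gradient method. Finally, following Richt\'arik and Tak\'a\v{c}~\cite{RT}, a step that increases the objective is cancelled. We call this the monotonicity test. Its effect on the classifier does not seem to have been considered.

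In this paper, we first show that without the test the method finds the maximum margin classifier (Theorem~\ref{thm:free}). We then show that the test can change the classifier and that the worst margin ratio over all samplings is exactly $1/\sqrt2$ (Theorem~\ref{thm:test}). Theorem~\ref{thm:ada} gives the exact order of the worst loss for Parallel Adaboost itself. This loss is very small because the value of $\beta$ in~\cite{Fercoq} grows with the number of examples. Theorem~\ref{thm:rate} gives an iteration complexity for the margin. Finally, we construct the examples that attain our bounds.

\section{The Adaboost problem and its margin}

Let $A\in\mathbb R^{m\times n}$ have no zero column, and let $\omega$ be the largest number of nonzero entries in a row. The objective in~\cite{Fercoq} is $\log(\frac1m\sum_j\exp((A\lambda)_j))$, and coordinate $i$ is scaled by $L_i=\max_jA_{j,i}^2$. We put $x_i=\sqrt{L_i}\lambda_i$ and $a_{ji}=-A_{j,i}/\sqrt{L_i}$. Thus $\max_j|a_{ji}|=1$ for all $i$, and the Euclidean norm $\norm x$ is the norm $\norm\lambda_L$ of~\cite{Fercoq}. The objective and its negative gradient become
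\[
F(x)=\log\Big(\frac1m\sum_{j=1}^me^{-\ip{a_j}{x}}\Big),\qquad
g(x)=\sum_{j=1}^mp_j(x)a_j,\qquad
p_j(x)=\frac{e^{-\ip{a_j}{x}}}{\sum_ke^{-\ip{a_k}{x}}}.
\]
We have $|g_i(x)|\le1$ and $\norm{g(x)}\le\sqrt\omega$. We write $\bar F=\inf F$.

\begin{defn}[\cite{T12}]
The hard core $H$ is the set of indices $j$ such that $\phi_j>0$ for some $\phi\in\mathbb R^m_+$ with $\sum_k\phi_ka_k=0$.
\end{defn}

Adding such vectors, we may fix one $\phi$ whose support is $H$. If $|H|=m$, then $F$ has a minimiser, so \emph{we assume throughout that $|H|<m$}. The problem is \emph{separable} if $H=\emptyset$ and \emph{mixed} otherwise.

As in~\cite{JT18}, let $\Pi$ be the orthogonal projector onto $V=\{x:\ip{a_j}{x}=0\text{ for all }j\in H\}$, and let $\mathcal K$ be the convex hull of $\{\Pi a_j:j\notin H\}$. In the separable case $\Pi$ is the identity. We have $0\notin\mathcal K$. Otherwise a convex combination of rows outside $H$ would lie in the span of the rows in $H$, and adding a large multiple of $\phi$ would enlarge the hard core.

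Let $u$ be the point of minimal norm in $\mathcal K$ and let $\gamma=\norm u>0$. Then $\ip zu\ge\gamma^2$ for all $z\in\mathcal K$. The \emph{margin} of $x$ is
\[
\mu(x)=\frac{B(x)}{\norm x},\qquad\text{where }B(x)=\min_{z\in\mathcal K}\ip zx,
\]
with $\mu(0)=0$. Since $B(x)\le\ip ux$, we have for $x\ne0$
\begin{equation}\label{eq:angle}
\Big\lVert\frac x{\norm x}-\frac u\gamma\Big\rVert^2\le2\Big(1-\frac{\mu(x)}\gamma\Big).
\end{equation}
The maximum margin is therefore $\gamma=\mu(u)$, attained only in the direction of $u$. For separable data, this direction is the hard margin support vector machine.

\section{Parallel coordinate descent}

\subsection{General case}

A random subset $\hat S$ of $\{1,\dots,n\}$ is a \emph{uniform sampling} if $\Prob(i\in\hat S)=q>0$ for every $i$. We write $d_{[S]}$ for the vector obtained from $d$ by setting the coordinates outside $S$ to zero. We study Algorithm~\ref{alg} with and without its test, from a deterministic point $x^0$. We use the notation
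\[
\eta=1/\beta,\qquad h=q/\beta,\qquad g^t=g(x^t),
\]
and $\E_t$ is the expectation given $S^0,\dots,S^{t-1}$.

\begin{algorithm}
\begin{algorithmic}
\FOR{$t\ge0$}
\STATE Draw $S^t$ from the uniform sampling $\hat S$, independently of the past.
\STATE $x^{t+1}\leftarrow x^t+\eta\,g^t_{[S^t]}$
\STATE \emph{Monotonicity test:} if $F(x^{t+1})>F(x^t)$, set $x^{t+1}\leftarrow x^t$.
\ENDFOR
\end{algorithmic}
\caption{Parallel coordinate descent on $F$ \cite{RT,Fercoq}}
\label{alg}
\end{algorithm}

\begin{defn}[\cite{RT}]
The parameter $\beta$ gives an Expected Separable Overapproximation (ESO) if, for all $x,d\in\mathbb R^n$,
\[
\E F(x+d_{[\hat S]})\le F(x)+q\Big(-\ip{g(x)}{d}+\frac\beta2\norm d^2\Big).
\]
\end{defn}

With or without the test, an ESO implies
\begin{equation}\label{eq:descent}
\E_tF(x^{t+1})\le F(x^t)-\frac h2\norm{g^t}^2.
\end{equation}
We measure the activity of the test by the \emph{rejection probability}
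\[
\rho=\sup_{x,i}\ \Prob\big(F(x+\eta g(x)_{[\hat S]})>F(x)\ \big|\ i\in\hat S\big).
\]
Let $D^t$ be the diagonal matrix whose $i$th entry is the probability, given the past and $i\in S^t$, that step $t$ is accepted. Its diagonal entries lie in $[1-\rho,1]$, and $D^t$ is the identity without the test. We have
\begin{equation}\label{eq:drift}
x^t=x^0+h\sum_{k<t}D^kg^k+M^t,
\end{equation}
where $M^t$ is a martingale with $\norm{M^{t+1}-M^t}\le\eta\norm{g^t}$. In particular $M^t=o(t)$ almost surely.

\subsection{Parallel Adaboost}

The $\tau$-nice sampling is uniform over the subsets of size $\tau$, so that $q=\tau/n$. By~\cite[Theorem~1]{Fercoq}, which rests on~\cite{FR}, it has an ESO with
\begin{equation}\label{eq:beta}
\beta=\sum_{k=1}^{\min(\omega,\tau)}\min\Big(1,\frac{mn}\tau\sum_{l=k}^{\min(\omega,\tau)}c_l\pi_l\Big),\qquad
\pi_l=\frac{\binom\omega l\binom{n-\omega}{\tau-l}}{\binom n\tau},\qquad
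c_l=\max\Big(\frac l\omega,\frac{\tau-l}{n-\omega}\Big),
\end{equation}
where $c_l=l/\omega$ if $\omega=n$. \emph{Parallel Adaboost} is Algorithm~\ref{alg} with this sampling, this $\beta$ and the test.

\begin{prop}\label{prop:rho}
For Parallel Adaboost, $\rho\le60/m^2$. If $\min(\tau,\omega)\le4$, then $\rho=0$.
\end{prop}

\begin{IEEEproof}
Let $Y$ be the number of marked items in a sample of size $\tau-1$, drawn without replacement from $n-1$ items of which $\omega-1$ are marked. Put $Q(k)=\Prob(Y\ge k)$, and let $r\ge1$ be the least integer with $Q(r)<1/m$. Since $\Prob(Y=l-1)=\frac{nl}{\tau\omega}\pi_l$ and $c_l\ge l/\omega$,
\begin{equation}\label{eq:slack}
\beta\ge\sum_{k\ge0}\min(1,mQ(k))=r+m\sum_{k\ge r}Q(k).
\end{equation}

\emph{A necessary condition for rejection.}
Fix $x$ and $S$, and let $d=\eta g(x)_{[S]}$. Let $K_j$ be the number of $i\in S$ with $a_{ji}\ne0$, and let $N_j=\max(K_j,2r)$. Jensen's inequality, used as in~\cite{CSS}, gives
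\[
e^{-\ip{a_j}{d}}-1\le\sum_{i\in S}\frac{e^{-N_ja_{ji}d_i}-1}{N_j}.
\]
The derivative of $(e^{Ny}-1)/N$ with respect to $N$ is $\int_0^yse^{Ns}ds\le\frac12y^2e^{N|y|}$. Moreover $|a_{ji}d_i|\le|d_i|\le1/\beta\le1/r$. With $\psi(K)=(K-2r)_+e^{K/r}$, it follows that
\[
\frac{e^{-N_ja_{ji}d_i}-1}{N_j}\le\frac{e^{-2ra_{ji}d_i}-1}{2r}+\frac{d_i^2}2\psi(K_j).
\]
For $i\in S$ we have $\sum_jp_ja_{ji}=\beta d_i$. Hence, by Hoeffding's lemma,
\[
\sum_jp_je^{-2ra_{ji}d_i}\le e^{-2r(\beta-r)d_i^2}\le1-\tfrac32r(\beta-r)d_i^2,
\]
where we used $0\le2r(\beta-r)d_i^2\le1/2$. Combining the three inequalities,
\begin{equation}\label{eq:reject}
e^{F(x+d)-F(x)}-1\le\frac{\norm d^2}2\Big(\sum_jp_j\psi(K_j)-\frac32(\beta-r)\Big).
\end{equation}

\emph{At most four processors.}
By~\eqref{eq:reject}, $\rho=0$ whenever $\min(\tau,\omega)\le2r$. This covers $\min(\tau,\omega)\le2$. If $\min(\tau,\omega)\ge3$, then
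\[
1-Q(1)\le\frac{(n-\omega)(n-\omega-1)}{(n-1)(n-2)}\le1-\frac\omega n\le1-\frac1m,
\]
because $n\le m\omega$ in the absence of zero columns. Thus $r\ge2$, which proves the second assertion.

\emph{General bound.}
Given $i\in\hat S$, each $K_j$ is stochastically dominated by $1+Y$. Indeed, after deleting one element from the support of $a_j$ (the element $i$, if present), at most $\omega-1$ elements remain, none equal to $i$.

The hypergeometric law is log-concave, and so is its tail $Q$. Therefore $Q(k+r)\le Q(k)Q(r)\le Q(k)/m$. Let $l\ge2$. By~\eqref{eq:slack}, the sum of $Q(k)$ over $lr\le k<(l+1)r$ is at most $m^{-l}(\beta-r)$. For these $k$ we have $\psi(k+1)-\psi(k)\le\psi'((l+1)r)=le^{l+1}$. Consequently
\[
\E\psi(1+Y)=\sum_{k\ge2r}\big(\psi(k+1)-\psi(k)\big)Q(k)\le e(\beta-r)\sum_{l\ge2}l(e/m)^l.
\]
We may assume $m\ge7$, since the claim is trivial otherwise. If $\beta=r$, this expectation vanishes and $\rho=0$. If $\beta>r$, then~\eqref{eq:reject} and Markov's inequality give
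\[
\rho\le\frac{2e^3}{3m^2}\,\frac{2-e/m}{(1-e/m)^2}\le\frac{60}{m^2}.
\]
\end{IEEEproof}

\section{Convergence of the margin}

Theorems~\ref{thm:free} and~\ref{thm:rate} and the inequality in Theorem~\ref{thm:test} are proved in the appendix. The worst case examples are in Section~\ref{sec:ex}.

\begin{thm}\label{thm:free}
Run Algorithm~\ref{alg} without the test, with any uniform sampling.
\begin{enumerate}
\item If the problem is separable, then for every $\beta>0$, almost surely,
\[
\frac{x^t}t\to hu,\qquad\frac{F(x^t)}t\to-h\gamma^2.
\]
\item If the problem is mixed and $\beta$ gives an ESO, then almost surely
\[
\frac{x^t}{\log t}\to\frac u{\gamma^2},\qquad\sum_{k<t}\big(F(x^k)-\bar F\big)\sim\frac{\log t}{h\gamma^2}.
\]
\end{enumerate}
In both cases $\mu(x^t)\to\gamma$.
\end{thm}

Thus, without the test, the limit direction depends neither on the sampling nor on the number of processors. The theorem also identifies the asymptotic speed of descent. In the separable case, the exponent $h\gamma^2$ is twice the one guaranteed in~\cite[Proposition~1]{Fercoq}. In the mixed case, the constant in the $1/t$ rate is $\beta/(q\gamma^2)$ in the logarithmic mean.

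With the test, coordinates are no longer updated at equal frequencies. The next theorem gives the largest possible cost of this bias.

\begin{thm}\label{thm:test}
Run Algorithm~\ref{alg} with the test, with any uniform sampling and any $\beta$ giving an ESO. Almost surely, $\norm{x^t}\to\infty$ and
\[
\liminf_{t\to\infty}\mu(x^t)\ge\gamma\max\Big(\frac1{\sqrt2},\,1-\frac{\rho^2}3\Big).
\]
The constant $1/\sqrt2$ cannot be increased, even for separable problems with two examples.
\end{thm}

We can now answer our question for the algorithm of~\cite{Fercoq}.

\begin{thm}\label{thm:ada}
The following statements hold almost surely for Parallel Adaboost.
\begin{enumerate}
\item If $\min(\tau,\omega)\le4$, the conclusions of Theorem~\ref{thm:free} hold. In particular $\mu(x^t)\to\gamma$.
\item For every $\tau$, $\liminf_t\mu(x^t)\ge(1-1200\,m^{-4})\gamma$.
\item For every $\tau\ge5$ there is $\kappa_\tau>0$ with the following property. For all large $m$, there is a separable problem with $m$ examples and $\omega=7$ on which $\limsup_t\mu(x^t)\le(1-\kappa_\tau m^{-4})\gamma$.
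\end{enumerate}
\end{thm}

\begin{IEEEproof}
The first two statements follow from Proposition~\ref{prop:rho} and Theorems~\ref{thm:free} and~\ref{thm:test}. The third is proved in Section~\ref{sec:five}.
\end{IEEEproof}

We finally give a finite time bound. We write $\mu_+=\max(\mu,0)$.

\begin{thm}\label{thm:rate}
Suppose that the problem is separable, $\beta$ gives an ESO and $x^0=0$. Without the test, for all $t\ge1/q$,
\[
\E\Big[1-\frac{\mu_+(x^t)^2}{\gamma^2}\Big]\le\frac1{qt}\Big(\frac{8\beta\log m}{\gamma^2}+8+4\log(1+qt)\Big).
\]
\end{thm}

Here $qt$ is the expected number of passes over the coordinates. The leading term has the same parallelisation speedup factor $\tau/\beta$ as the bounds on the loss in~\cite{Fercoq}. After $T$ passes, the bound of~\cite{JT19} for the gradient method gives a relative error $\omega(1+\log m)/(\gamma^2T)$. Our leading term has $\beta$ in place of $\omega$; for the URL dataset of~\cite{Fercoq}, these are about $3.2$ and $414$. Methods with momentum have faster margin rates~\cite{JST} and are not considered here.

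\section{Worst case examples}\label{sec:ex}

We shall use pairs of examples $\bar a\pm\xi$. Their objective and its negative gradient are
\begin{equation}\label{eq:two}
F_2(x)=-\ip{\bar a}{x}+\log\cosh y,\qquad-\nabla F_2(x)=\bar a-\xi\tanh y,\qquad y=\ip\xi x.
\end{equation}
If these are the only examples, $\bar a\ne0$ and $\ip{\bar a}{\xi}=0$, then $u=\bar a$.

\subsection{Optimality of $1/\sqrt2$}

Fix an integer $k\ge5$ and a small $\epsilon>0$. The coordinates form two mirror halves. Each half has $k-4$ \emph{heavy} coordinates and $k$ groups of $k^2$ \emph{light} coordinates. Let $u_i=\epsilon$ on heavy coordinates and $u_i=\epsilon/k$ on light ones. Let $\xi_i=1-u_i$ on the first half and $\xi_i=-(1-u_i)$ on the second. The examples $u\pm\xi$ have normalised columns, $\ip u\xi=0$ and $\gamma^2=(4k-8)\epsilon^2$.

The sampling has two kinds of sets:
\begin{itemize}
\item each \emph{pair}, made of a light coordinate and its mirror image, has probability $q(1-1/k)$;
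\item each \emph{large set}, made of one light group and all heavy coordinates of the same half, has probability $q/k$.
\end{itemize}
We choose $q$ so that the total is one. Every coordinate is then selected with probability $q$.

Write $u(S)=\sum_{i\in S}u_i$. This is $2\epsilon/k$ for a pair and $(2k-4)\epsilon$ for a large set. Hence $\E[u(\hat S)\mid i\in\hat S]/u_i$ equals $2k-4$ for heavy $i$ and $2k-4+2(1-1/k)$ for light $i$. By Cauchy--Schwarz,
\[
\E\ip{\xi}{d_{[\hat S]}}^2\le\E\Big[u(\hat S)\sum_{i\in\hat S}\frac{d_i^2}{u_i}\Big]\le q(2k-2)\norm d^2.
\]
As $(\log\cosh)''\le1$, the value $\beta=2k-2$ gives an ESO.

Start from $x^0=0$. When $y=0$ we have $g=u$. A pair then decreases $F$ and preserves $y=0$. A large set has $\norm{u_{[S]}}^2=(k-3)\epsilon^2$, so it would change $F$ by
\[
\frac{\eta^2\epsilon^2}2\Big((2k-4)^2-2(2k-2)(k-3)\Big)+O(\epsilon^3)=2\eta^2\epsilon^2+O(\epsilon^3).
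\]
For small $\epsilon$, every large set is therefore rejected and every pair is accepted. By the law of large numbers, $x^t/t\to h(1-1/k)u'$, where $u'$ is the restriction of $u$ to the light coordinates. Since $\norm{u'}^2=2k\epsilon^2$,
\[
\frac{\mu(x^t)}\gamma\to\sqrt{\frac k{2k-4}},\qquad\frac{F(x^t)}t\to-\frac{k-1}{2k-4}\,h\gamma^2.
\]
Letting $k\to\infty$ proves the last assertion of Theorem~\ref{thm:test}. A comparison with Theorem~\ref{thm:free} also shows that refusing uphill steps can slow the descent by a factor arbitrarily close to two.

\subsection{Five or more processors}\label{sec:five}

Fix $\tau\ge5$. We take two examples supported on the first seven coordinates,
\[
a_+=(1,1,1,1,1,1,1),\qquad a_-=(-1,-1,-1,-1,-1,-\tfrac12,1).
\]
The other $m-2$ examples are \emph{padding} examples $e_6+e_7+e_l$, in which each $l\in\{8,\dots,n\}$ occurs at least once. All columns are normalised and $\omega=7$.

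Here $\pi_l$ is equivalent to a positive multiple of $n^{-l}$. If $m$ is of order $n^2$, the first two terms of~\eqref{eq:beta} equal $1$ for large $n$, and the terms with $k\ge4$ tend to zero. The third term is $\min(1,(C_\tau+o(1))m/n^2)$ for some $C_\tau>0$. We choose $n\sim\sqrt{3C_\tau m}$, so that $\beta\to7/3$. From now on $m$ is large and fixed. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\tau$, whereas $o(1)$ refers to $t\to\infty$.

We have $a_\pm=\bar a\pm\xi$ with $\bar a=\frac14e_6+e_7$ and $\xi=(1,1,1,1,1,\frac34,0)$. The point $u=\bar a-\frac3{89}\xi$ lies between $a_-$ and $a_+$ and is orthogonal to $\xi$. Its inner product with $a_\pm$ is $\norm u^2=1+\frac5{89}$, and its inner product with a padding example is $1+\frac{20}{89}$. So the problem is separable and $u$ is the point of minimal norm.

By~\eqref{eq:angle} and the second statement of Theorem~\ref{thm:ada}, $x^t/\norm{x^t}$ is eventually within $O(m^{-2})$ of $u/\gamma$. As $\norm{x^t}\to\infty$, the weights of the padding examples tend to zero. Thus $g^t$ and the proposed increments of $F$ are given by~\eqref{eq:two}, up to $o(1)$.

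\emph{The rejected sets.}
Put $y^t=\ip{\xi}{x^t}$, $I=\{1,\dots,5\}$ and $J=S^t\cap\{1,\dots,7\}$. The proposed increment of $F$ is at most
\[
-\eta\norm{g^t_{[J]}}^2\big(1-\tfrac\eta2\norm{\xi_{[J]}}^2\big)+o(1).
\]
If $I\not\subseteq J$, then $\norm{\xi_{[J]}}^2\le73/16<2\beta$, so a rejection requires $g^t_{[J]}=o(1)$.

If $J=I$, the step leaves $\ip{\bar a}{x}$ unchanged and sends $y$ to $y-5\eta\tanh y+o(1)$. For $0<|y|\le0.4$ we have $\tanh(y)/y\ge1-y^2/3>0.94$, and hence $5\eta\tanh(y)/y>2$. So when $|y^t|\le0.4$, this step is rejected unless $y^t=o(1)$.

Finally, $\Prob(J=I)=\Theta(n^{-5})$ and $\Prob(J\supsetneq I)=O(n^{-6})$.

The vector $\zeta=3e_1-4e_6+e_7$ is orthogonal to $\bar a$ and $\xi$. Therefore $\ip{\zeta}{g^t}=o(1)$, while $\ip{\zeta}{g^t_{[I]}}=-3\tanh y^t+o(1)$. Subtracting the rejected steps from the proposed ones gives
\begin{equation}\label{eq:zeta}
\E_t\ip{\zeta}{x^{t+1}-x^t}\ge3\eta\,\Prob(J=I)\big(\tanh y^t-\mathbf 1_{|y^t|>0.4}\big)-O(n^{-6})-o(1).
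\end{equation}

\emph{Time averages.}
We have $\ip{\xi}{D^tg^t}=\frac3{16}-\frac{89}{16}\tanh y^t+O(\rho)+o(1)$. Eventually $|y^t|\le O(m^{-2})\norm{x^t}$, and~\eqref{eq:drift} gives $\limsup_t\norm{x^t}/t\le h\sqrt7$. Taking the inner product of~\eqref{eq:drift} with $\xi$ and dividing by $ht$, we get
\[
\liminf_t\frac1t\sum_{k<t}\tanh y^k\ge\frac3{89}-O(m^{-2}).
\]

Let $y_*=\operatorname{artanh}(1/3)<0.35$ and $W(y)=(|y|-y_*)_+$. Up to $o(1)$, a step with $|J|\le1$ either fixes $y$ or moves it towards $0$ or $y_*$ without crossing that point. So it increases $W$ by at most $o(1)$. If $J=\{1\}$ and $|y^t|>0.4$, then for large $t$ the step is accepted and decreases $W$ by at least $0.05$. Steps with $|J|\ge2$ have probability $O(n^{-2})$ and change $W$ by $O(1)$. Hence
\[
\E_tW(y^{t+1})-W(y^t)\le-\Theta(n^{-1})\mathbf 1_{|y^t|>0.4}+O(n^{-2})+o(1).
\]
As $W\ge0$, the law of large numbers for bounded martingale differences shows that the times with $|y^t|>0.4$ have upper density $O(1/n)$.

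Summing~\eqref{eq:zeta} in the same way, we find that $\liminf_t\ip{\zeta}{x^t}/t$ is at least a positive multiple of $n^{-5}$. Since $\limsup_t\norm{x^t}/t=O(1/n)$ and $\ip\zeta u=0$, the distance from $x^t/\norm{x^t}$ to $u/\gamma$ is eventually at least a positive multiple of $n^{-4}=\Theta(m^{-2})$. By~\eqref{eq:angle}, this proves the third statement of Theorem~\ref{thm:ada}.

\subsection{Cyclic order}

Equal update frequencies alone do not give Theorem~\ref{thm:free}. Let $n\ge4$ be even, $u_i=\epsilon\cos(2\pi i/n)$ and $\xi_i=1-|u_i|$, so that $\ip u\xi=0$. Take the examples $u\pm\xi$, and update one coordinate at a time in cyclic order, with $\beta=1$ and $x^0=0$.

If $|y|\le2\epsilon$, updating coordinate $i$ sends $y$ to $y+\xi_i(u_i-\xi_i\tanh y)=u_i+O(\epsilon^2)$. By induction, every sweep after the first adds $u_i-u_{i-1}+O(\epsilon^2)$ to $x_i$, with indices modulo $n$. The cosine of the angle between $(u_i-u_{i-1})_i$ and $u$ is $\sin(\pi/n)$. Thus, for fixed $n$ and $\epsilon\to0$,
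\[
\limsup_t\mu(x^t)\le\big(\sin(\pi/n)+O(\epsilon)\big)\gamma.
\]
The cyclic method can therefore keep an arbitrarily small fraction of the margin.

\section{Conclusion}

Randomised parallel coordinate descent on the logarithm of the exponential loss computes a support vector machine, in the norm defined by its coordinate-wise Lipschitz constants. The monotonicity test changes this classifier. It can reduce the margin by a factor approaching $\sqrt2$, and no more. For Parallel Adaboost, the effect appears from five processors on and has worst order $m^{-4}$, which is negligible on large datasets. With the test, our general results concern the margin and all accumulation directions; we have not proved that the direction always converges.

\section*{Appendix: Proofs of the convergence theorems}

We first put the separable and mixed cases in a common form. Define
\[
s_t=\sum_{j\notin H}p_j(x^t),\qquad z^t=\frac1{s_t}\sum_{j\notin H}p_j(x^t)\Pi a_j\in\mathcal K,
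\]
so that $\Pi g^t=s_tz^t$. Let $w_t=1$ in the separable case and $w_t=F(x^t)-\bar F$ in the mixed case, and put
\[
\sigma_t=\sum_{k<t}w_k,\qquad R_t=\sum_{k<t}\frac{\norm{g^k}^2}{w_k}.
\]
The decomposition along the hard core comes from~\cite{T12,MRS}, and the use of the logarithm of the excess loss from~\cite{JT18}. In almost sure statements, constants may depend on the trajectory.

\begin{prop}\label{prop:path}
Suppose that the problem is separable or that $\beta$ gives an ESO. With or without the test, almost surely, $(w_t)$ is bounded, $\sigma_t\to\infty$, $R_t=O(\sigma_t)$ and
\begin{gather}
x^t=h\sum_{k<t}\Pi D^kg^k+o(\sigma_t),\label{eq:a}\\
\sum_{k\ge0}|w_k-s_k|<\infty,\qquad\ip{z^t}{x^t}\le B(x^t)+O(1).\label{eq:b}
\end{gather}
If $\beta$ gives an ESO, then also
\begin{equation}\label{eq:c}
\frac h2R_t\le B(x^t)+o(\sigma_t).
\end{equation}
In the mixed case, $s_t\to0$ and $-\log s_t=B(x^t)+O(1)$.
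\end{prop}

\begin{IEEEproof}
We use the following fact. If a probability vector $p$ on at most $m$ points is proportional to $(e^{-v_j})_j$, then
\begin{equation}\label{eq:gibbs}
\sum_jp_jv_j=-\sum_jp_j\log p_j-\log\sum_je^{-v_j}\le\log m+\min_jv_j.
\end{equation}

\emph{Separable case.}
Here $s_t=1$, $\sigma_t=t$ and $R_t\le\omega t$. Equation~\eqref{eq:a} follows from~\eqref{eq:drift}, and~\eqref{eq:b} from~\eqref{eq:gibbs}. The increments of $F(x^t)$ are bounded. Thus~\eqref{eq:descent} and the martingale law of large numbers give $\frac h2R_t\le-F(x^t)+o(t)$. As $-F\le B+\log m$, we obtain~\eqref{eq:c}.

\emph{Mixed case.}
Let $F_H(x)=\log(\frac1m\sum_{j\in H}e^{-\ip{a_j}{x}})$, which depends only on $x-\Pi x$. For a nonzero $d\in V^\perp$, the numbers $\ip{a_j}{d}$ with $j\in H$ are not all zero, and their $\phi$-weighted sum vanishes. So they take both signs. It follows that $F_H$ is coercive on $V^\perp$ and that its Hessian, a covariance matrix, is positive definite there. Moreover $F\ge F_H$ and $F(x+\theta u)\to F_H(x)$ as $\theta\to\infty$. Hence $\bar F=\min F_H$.

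By~\eqref{eq:descent}, $(w_t)$ is a nonnegative supermartingale and $\sum_t\E\norm{g^t}^2<\infty$. Almost surely, therefore, $(w_t)$ is bounded, $\sum_t\norm{g^t}^2<\infty$ and $M^t$ converges. By coercivity, $x^t-\Pi x^t$ is bounded. This proves~\eqref{eq:a} with an $O(1)$ error and, by~\eqref{eq:gibbs}, the second part of~\eqref{eq:b}. Since $F(x^t)$ is bounded, it also gives $-\log s_t=B(x^t)+O(1)$.

From $\Pi g^t=s_tz^t$ we get $s_t\le\norm{g^t}/\gamma\to0$. Furthermore,
\[
\norm{\nabla F_H(x^t)}\le\norm{g^t}+2\sqrt\omega\,s_t=O(\norm{g^t}).
\]
Strong convexity on bounded subsets of $V^\perp$ yields $F_H(x^t)-\bar F=O(\norm{g^t}^2)$. As $w_t=F_H(x^t)-\bar F-\log(1-s_t)$, we have $s_t\le w_t\le s_t+O(\norm{g^t}^2)$. This completes~\eqref{eq:b}.

By~\eqref{eq:descent} and $1-y\le e^{-y}$, the sequence $w_t\exp(\frac h2R_t)$ is a nonnegative supermartingale. It is almost surely bounded, so that
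\[
\frac h2R_t\le-\log w_t+O(1)\le B(x^t)+O(1).
\]
On the other hand, Cauchy--Schwarz gives $B(x^t)\le\gamma\norm{x^t}\le\gamma h\sqrt{\sigma_tR_t}+O(1)$. These two inequalities show that $R_t$ and $B(x^t)$ are $O(1+\sigma_t)$. Since $s_t\to0$, we have $B(x^t)\to\infty$, and hence $\sigma_t\to\infty$. All the claims follow.
\end{IEEEproof}

Next we rescale the whole trajectory, as in the fluid limit method of queueing theory~\cite{Dai}. Fix a trajectory satisfying Proposition~\ref{prop:path}. For $k<T$ and $\theta\in[\sigma_k/\sigma_T,\sigma_{k+1}/\sigma_T)$, define
\[
v_T(\theta)=\frac{\Pi D^kg^k}{w_k},\qquad d_T(\theta)=\frac{\Pi g^k}{w_k},\qquad z_T(\theta)=z^k,\qquad X_T(\theta)=\frac{x^k}{h\sigma_T}.
\]
Integrals without bounds are over $[0,1]$.

\begin{prop}\label{prop:fluid}
Every sequence of times $T\to\infty$ has a subsequence along which $v_T\rightharpoonup v$ and $d_T\rightharpoonup z$ weakly in $L^2$, and $x^T/(h\sigma_T)\to\bar x:=\int v$. The limits satisfy $z(\theta)\in\mathcal K$ almost everywhere and
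\begin{equation}\label{eq:chain}
B(\bar x)=\int\ip zv.
\end{equation}
\end{prop}

\begin{IEEEproof}
The squared $L^2$ norms of $v_T$ and $d_T$ are at most $R_T/\sigma_T=O(1)$, so weakly convergent subsequences exist. By~\eqref{eq:b}, $\int\norm{d_T-z_T}\to0$. As $z_T$ is bounded, $z_T\rightharpoonup z$. Since $\mathcal K$ is closed and convex, $z(\theta)\in\mathcal K$ almost everywhere.

Put $X(\theta)=\int_0^\theta v$. The primitives of $v_T$ converge pointwise to $X$. They are equicontinuous by Cauchy--Schwarz, so they converge uniformly. The mesh $\max_{k<T}w_k/\sigma_T$ tends to zero. Hence~\eqref{eq:a} shows that $X_T\to X$ uniformly and that $x^T/(h\sigma_T)\to X(1)=\bar x$.

By~\eqref{eq:b} and the homogeneity of $B$, we have $\int\ip{z_T}{X_T}\le\int B(X_T)+o(1)$. In the limit, $\int(\ip zX-B(X))\le0$. The integrand is nonnegative, so it vanishes almost everywhere. Thus, for almost every $\theta$, the nonnegative function
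\[
\theta'\mapsto\ip{z(\theta)}{X(\theta')}-B(X(\theta'))
\]
vanishes at $\theta'=\theta$. Both $X$ and $B\circ X$ are absolutely continuous. Differentiating at this minimum gives $(B\circ X)'=\ip zv$ almost everywhere, and~\eqref{eq:chain} follows by integration.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:free}]
Without the test, $v=z$. By~\eqref{eq:chain},
\[
\int\norm z^2=B(\bar x)\le\gamma\norm{\bar x}\le\gamma\int\norm z.
\]
As $\norm z\ge\gamma$, this forces $\norm z=\gamma$, that is $z=u$, almost everywhere. Every subsequential limit $\bar x$ is thus $u$, and $x^t/(h\sigma_t)\to u$. In the separable case $\sigma_t=t$ and $|F+B|\le\log m$, which gives the first statement.

In the mixed case, put $\Sigma_t=\sum_{k<t}s_k=\sigma_t+O(1)$. Then $-\log s_t=B(x^t)+O(1)\sim h\gamma^2\Sigma_t$. For $c>0$, the increments of $e^{c\Sigma_t}$ are equivalent to $cs_te^{c\Sigma_t}$. They tend to infinity if $c>h\gamma^2$ and to zero if $c<h\gamma^2$. So eventually $e^{c\Sigma_t}\ge t$ in the first case and $e^{c\Sigma_t}\le t$ in the second. Hence $h\gamma^2\sigma_t\sim\log t$, which gives the second statement.
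\end{IEEEproof}

\begin{IEEEproof}[Proof of the inequality in Theorem~\ref{thm:test}]
Take any subsequence given by Proposition~\ref{prop:fluid} and put $b=B(\bar x)$. By~\eqref{eq:c}, $\limsup R_T/\sigma_T\le2b$. Weak lower semicontinuity gives $\gamma^2\le\int\norm z^2\le2b$. Therefore $\bar x\ne0$, $\norm{x^T}\to\infty$ and $\mu(x^T)\to b/\norm{\bar x}$.

Each diagonal entry $\delta$ of $D^k$ satisfies $\delta^2+(1-\delta)^2\le1$, and $\Pi$ is a contraction. Hence $\int(\norm{v_T}^2+\norm{d_T-v_T}^2)\le R_T/\sigma_T$, and in the limit
\[
\int\big(\norm v^2+\norm{z-v}^2\big)\le2b.
\]
Expanding the square and using~\eqref{eq:chain}, we get
\[
4b\ge\int\big(2\norm v^2+\norm z^2\big)\ge2\norm{\bar x}^2+\gamma^2\ge2\sqrt2\,\gamma\norm{\bar x}.
\]
Thus $\mu(\bar x)\ge\gamma/\sqrt2$.

With $c=1-\rho/2$, we also have $|\delta-c|\le\rho/2$. The same argument gives $\int\norm{v-cz}^2\le\rho^2b/2$, whence
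\[
(2c+\rho^2/2)\,b\ge\norm{\bar x}^2+c^2\gamma^2\ge2c\gamma\norm{\bar x}.
\]
It follows that
\[
\frac{\mu(\bar x)}\gamma\ge1-\frac{\rho^2}{4-2\rho+\rho^2}\ge1-\frac{\rho^2}3.
\]
Every sequence of times has such a subsequence, which concludes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rate}]
Consider the convex function $G(x)=F(x)+\ip ux+\log m$. It satisfies $G(0)=\log m$ and $G(x)\ge\ip ux-B(x)\ge0$. Since $\ip{\nabla G}{u}=\ip{u-g}{u}\le0$, it is nonincreasing in the direction $u$. Write $G_k=\E G(x^k)$. By~\eqref{eq:descent} and $\ip ug\le\gamma^2+\norm g^2/4$,
\begin{equation}\label{eq:G}
h\,\E\norm{g^k}^2\le4(G_k-G_{k+1})+4h\gamma^2.
\end{equation}

Fix $l<t$ and let $r^k=x^k-x^l-(k-l)hu$ for $k\ge l$. Convexity and monotonicity along $u$ give
\[
\ip{g^k-u}{r^k}\le G(x^k-r^k)-G(x^k)\le G(x^l)-G(x^k).
\]
Also,
\[
\E_k\norm{r^{k+1}-r^k}^2=\eta h\norm{g^k}^2-2h^2\ip{g^k}{u}+h^2\gamma^2\le\eta h\norm{g^k}^2.
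\]
We expand $\E\norm{r^{k+1}}^2$, use~\eqref{eq:G}, sum over $k$ and divide by $2h$:
\begin{equation}\label{eq:sum}
\frac{\E\norm{r^t}^2}{2h}+\sum_{k=l}^{t-1}(G_k-G_l)+\frac2q(G_t-G_l)\le2\eta\gamma^2(t-l).
\end{equation}
For $l=0$ and $qt\ge1$, this gives
\begin{equation}\label{eq:dist}
\frac{\E\norm{x^t-thu}^2}{2th}\le3\log m+2\eta\gamma^2.
\end{equation}

To bound $G_t$, we use the suffix averaging argument of Shamir and Zhang~\cite{SZ}. For $0\le l\le t$, let
\[
\nu_l=t-l+\frac2q,\qquad\bar G_l=\frac1{\nu_l}\Big(\sum_{k=l}^{t-1}G_k+\frac2qG_t\Big).
\]
By~\eqref{eq:sum}, $\nu_{l+1}(\bar G_{l+1}-\bar G_l)=\bar G_l-G_l\le2\eta\gamma^2$ for $l<t$. Since $\bar G_t=G_t$ and $\sum_{l<t}1/\nu_{l+1}\le\log(1+qt)$,
\begin{equation}\label{eq:last}
G_t\le\log m+2\eta\gamma^2\big(1+\log(1+qt)\big).
\end{equation}

Finally, for every $x$,
\[
\frac{\norm{x-thu}^2}{2th}+G(x)\ge\frac{\norm x^2}{2th}+\frac{th\gamma^2}2-\mu_+(x)\norm x\ge\frac{th}2\big(\gamma^2-\mu_+(x)^2\big).
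\]
We take $x=x^t$, add~\eqref{eq:dist} and~\eqref{eq:last}, and divide by $th\gamma^2/2$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{FS} Y.~Freund and R.~E. Schapire, ``A decision-theoretic generalization of on-line learning and an application to boosting,'' \emph{J. Comput. Syst. Sci.}, vol.~55, 1997.

\bibitem{RDS} C.~Rudin, I.~Daubechies and R.~E. Schapire, ``The dynamics of AdaBoost: cyclic behavior and convergence of margins,'' \emph{J. Mach. Learn. Res.}, vol.~5, 2004.

\bibitem{T13} M.~Telgarsky, ``Margins, shrinkage, and boosting,'' in \emph{Proc. ICML}, 2013.

\bibitem{Soudry} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar and N.~Srebro, ``The implicit bias of gradient descent on separable data,'' arXiv:1710.10345.

\bibitem{JT18} Z.~Ji and M.~Telgarsky, ``Risk and parameter convergence of logistic regression,'' arXiv:1803.07300.

\bibitem{JT19} Z.~Ji and M.~Telgarsky, ``Characterizing the implicit bias via a primal-dual analysis,'' arXiv:1906.04540.

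\bibitem{BSY} B.~Baek, M.~Song and C.~Yun, ``Implicit bias of per-sample Adam on separable data: departure from the full-batch regime,'' arXiv:2510.26303.

\bibitem{LTZ} J.~Li, X.~Tang and D.~Zou, ``The implicit bias of steepest descent with mini-batch stochastic gradient,'' arXiv:2602.11557.

\bibitem{PPR} J.~Paeng, J.~Park and E.~K. Ryu, ``Coordinate-update algorithms can efficiently detect infeasible optimization problems,'' arXiv:2305.12211.

\bibitem{Fercoq} O.~Fercoq, ``Parallel coordinate descent for the Adaboost problem,'' arXiv:1310.1840.

\bibitem{RT} P.~Richt\'arik and M.~Tak\'a\v{c}, ``Parallel coordinate descent methods for big data optimization,'' arXiv:1212.0873.

\bibitem{T12} M.~Telgarsky, ``A primal-dual convergence analysis of boosting,'' \emph{J. Mach. Learn. Res.}, vol.~13, 2012.

\bibitem{FR} O.~Fercoq and P.~Richt\'arik, ``Smooth minimization of nonsmooth functions with parallel coordinate descent methods,'' arXiv:1309.5885.

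\bibitem{CSS} M.~Collins, R.~E. Schapire and Y.~Singer, ``Logistic regression, AdaBoost and Bregman distances,'' \emph{Machine Learning}, vol.~48, 2002.

\bibitem{JST} Z.~Ji, N.~Srebro and M.~Telgarsky, ``Fast margin maximization via dual acceleration,'' in \emph{Proc. ICML}, 2021.

\bibitem{MRS} I.~Mukherjee, C.~Rudin and R.~E. Schapire, ``The rate of convergence of AdaBoost,'' arXiv:1106.6024.

\bibitem{Dai} J.~G. Dai, ``On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models,'' \emph{Ann. Appl. Probab.}, vol.~5, 1995.

\bibitem{SZ} O.~Shamir and T.~Zhang, ``Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes,'' in \emph{Proc. ICML}, 2013.

\end{thebibliography}

\end{document}
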